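# Estimating the Sensor-Independent Weights of a Smooth Planar Signal from Its Self-Intersection Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a signal with $N$ components is recorded for a time $T$, continuously and without noise, through an unknown one-to-one sensor function $f$. Levin's weights describe the signal independently of $f$, but his procedure for computing them needs more data as $f$ becomes more nonlinear. This paper asks whether that cost is unavoidable. We treat bounded stationary signals that have $k+1\ge3$ bounded derivatives, forget their past exponentially fast, and satisfy density, smoothness and nondegeneracy conditions. For $N=2$, the weights can be estimated from nothing but the pairs of times at which the sensors repeat a reading. In the nondegenerate region, and away from near-stops of the signal, the error is $O((\log T/T)^{k/(2k+1)})$ for all $f$ simultaneously. An observer of the undistorted signal cannot improve this rate. Under further regularity conditions, two independent sources can be recovered from the same information. In contrast, for each $N\ge3$ there is a regular signal for which no recording length suffices for all differentiable one-to-one arrays of $2N+1$ sensors.

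## I. Introduction

A process is usually watched through instruments that distort it in an unknown way. A description that is immune to the distortion is useful only if it can be computed from a recording of limited length. Must a worse distortion be paid for with a longer recording?

Let $s(t)\in\mathbb R^N$ be the state of a stationary system in some reference coordinates. The observer records

$$x(t)=f[s(t)],\qquad 0\le t\le T, \tag{1}$$

where $f$ is unknown and one-to-one. Let $\rho(p,v)$ be the probability density of $(s,\dot s)$. For multi-indices with $|a|\le4$, put

$$m_a(p)=\int v^a\rho(p,v)\,dv .$$

These functions determine the mean $\bar v$, the covariance $\Sigma(p)$, and the fourth-order correlations of the velocity at $p$. Levin [1], [2] chooses a matrix $M(p)$ such that $y=M(p)(v-\bar v)$ satisfies

$$\langle yy^{\top}\rangle_p=I,\qquad \langle |y|^2yy^{\top}\rangle_p=D(p)\ \text{ is diagonal}. \tag{2}$$

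His *weights* are

$$w(t)=M[s(t)]\,\dot s(t). \tag{3}$$

Where $D$ has distinct eigenvalues, the weights are the same in all coordinate systems, up to a signed permutation matrix $P$. We therefore compare them using

$$\Delta(w,w')=\min_P|w-Pw'|.$$

Their length, given by $|w|^2=\dot s^{\top}\Sigma^{-1}\dot s$, is unambiguous even where $D$ is degenerate.

In [1], the local averages are computed by binning the measurements, and the results are used for blind source separation (BSS). The third concluding comment of that paper observes that stronger nonlinearities call for smaller bins and more data. We ask whether this is true of every possible method. For the regular signals defined in Section II, the answer depends on $N$.

- If $N=2$, as in the main experiment of [1], there is a consistent estimator whose output is exactly the same for every one-to-one $f$, even a discontinuous one. In a nondegenerate region, and away from near-stops, it attains the minimax rate of the problem with undistorted data (Theorems 2 and 4). Under the additional hypotheses of Theorem 3, it also separates two sources.
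- If $N\ge3$ and the trajectories are smooth, every exactly invariant estimator is almost surely constant. With $2N+1$ sensors, no estimator of any kind is consistent uniformly over the sensors (Theorem 5).

These results should be compared with the equivariant methods of linear BSS, whose performance is independent of the mixing matrix [3]. Theorem 2 is a nonlinear counterpart of that property. For nonlinear mixtures of time-dependent sources, identifiability is proved in [4], [5]. Consistency is proved in [5], using a prescribed family of candidate unmixing functions, and a finite-sample analysis of nonlinear independent component analysis appears in [6]. We know of no earlier guarantee for continuously valued sources that is uniform over all invertible mixing functions.

The idea that recurrences carry geometric information also has precedents. Recurrences within a fixed distance can determine a set up to homeomorphism [7]. Crossing data of geodesics can determine a Riemannian manifold [8], [9]. Those are uniqueness theorems for complete data, whereas we need error bounds for one finite random curve. Our main tool, Theorem 1, is a finite version of the principle of Boman [10] and Journé [11] that smoothness along enough curves implies smoothness. Its proof borrows Journé's device of interpolating at crossings, together with the interpolation nodes of Chung and Yao [12]. The dependence of kernel estimation rates on the local behavior of trajectories is also well known [13].

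Section II constructs the planar estimators. Section III uses explicit signals to prove the two negative results. Section IV discusses limitations.

## II. Method

The procedure uses only the set of *coincidences*

$$\mathcal C=\{(t,t')\in[0,T]^2:\ x(t)=x(t')\},$$

which is the same for every one-to-one $f$. To see why it is informative, imagine three pieces of the trajectory that form a small triangle. The signed times $\tau_i$ spent on its sides can be read from $\mathcal C$, and the three velocities obey $\sum\tau_iv_i\approx0$. To exploit all such relations at once, we consider the smooth functions of time that repeat whenever $x$ repeats. We show that these behave like readings of well-conditioned sensors. Two of them are then used in place of the real sensors.

Fix an integer $k\ge2$, a constant $B\ge1$, an open set $\Omega$, and a compact set $K\subset\Omega$. Let $\|\cdot\|_j$ be the largest supremum norm of the derivatives of orders $0,\dots,j$, with the top order understood as a Lipschitz bound. A stationary signal is *regular* if it satisfies the following conditions.

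- **(R1)** $\|s\|_{k+1}\le B$ almost surely.
- **(R2)** Its absolute regularity ($\beta$-mixing) coefficients satisfy $\beta(t)\le Be^{-t/B}$.
- **(R3)** $\rho\le B$, and for $t>0$ the pair $(s(0),s(t))$ has a density bounded by $B\max(1,t^{-N})$.
- **(R4)** $\rho(p,v)\ge1/B$ for $p\in\Omega$ and $|v|\le1/B$. Also, $\|m_a\|_k\le B$ on $\Omega$.

To define the individual weights stably, we also use a gap condition.

- **(G)** The eigenvalues of $D$ differ by at least $1/B$ on $K$.

Throughout this section, $N=2$. Unless stated otherwise, the positive constants $c,C$ and the meaning of "large $T$" depend only on $k,B,\Omega,K$. They never depend on $f$.

The first step is to describe how the trajectory covers the plane.

**Lemma 1.** *Assume (R1)–(R3), and fix $A>0$, on which the constants may depend. For large $T$, each of the following holds with probability at least $1-T^{-A}$.*

*(a) Let $|g(p,v)|\le1$, and let $g$ vanish unless $p$ lies in a given disc of radius $r\le\log^{-2}T$. Put $V=\min(r^3,\ \mathbb E|g|\log^2T)$. Then*

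$$\Big|\int_0^Tg(s,\dot s)\,dt-T\,\mathbb Eg\Big|\le C\big(\sqrt{TV\log T}+\log^3T\big). \tag{4}$$

*(b) Assume (R4), and fix $v$ and $\delta$ with $|v|=1/(2B)$ and $0<\delta\le1/(4B)$. Let $\epsilon=C_\delta\log T/T$, with $C_\delta$ large. For every $p\in K$ there is a time $t\in[1,T-1]$ with $|s(t)-p|\le\epsilon$ and $|\dot s(t)-v|\le\delta$.*

*Proof.* Divide $[0,T]$ into equal blocks of length $\ell\asymp\log^2T$. The odd blocks are within total variation distance $T\beta(\ell)$ of independent blocks, and so are the even ones [14]. This error decays faster than any power of $T$.

Let $Y$ be the integral of $g$ over one block. By (R1) and (R3),

$$\mathbb EY^2\le C\ell\int_0^\ell\min\{r^2,\ r^4\max(1,t^{-2})\}\,dt\le C\ell r^3 .$$

Also, $|Y|\le\ell$ and $\mathbb EY^2\le\ell^2\mathbb E|g|$. Bernstein's inequality gives (a).

For (b), let $g$ indicate that the position is within $\epsilon/2$ of a given point of $K$ and the velocity is within $\delta$ of $v$. Then $\mathbb EY\ge c_\delta\ell\epsilon^2$, so

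$$\Pr(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge c_\delta\ell\epsilon .$$

Independent interior odd blocks all have $Y=0$ with probability at most $e^{-c_\delta T\epsilon}$. A union bound over an $\epsilon/2$-net of $K$ finishes the proof. ∎

Next, define the set of *virtual sensors*

$$\mathcal U=\{u:[0,T]\to\mathbb R:\ \|u\|_{k+1}\le1,\ \ u(t)=u(t')\text{ for all }(t,t')\in\mathcal C\}. \tag{5}$$

It is determined by $\mathcal C$ and is compact in $C^1$. It contains $e\cdot s/B$ for every unit vector $e$. Definition (5) imposes smoothness only in time. The following theorem shows that the crossings turn this into smoothness on state space.

**Theorem 1.** *Let $s$ be a regular planar signal, and let $\epsilon=C\log T/T$. For large $T$, the following holds with probability at least $1-T^{-2}$. For every $u\in\mathcal U$ there is a function $F:\mathbb R^2\to\mathbb R$ with $\|F\|_{k+1}\le C$ such that $g=u-F\circ s$ satisfies*

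$$|g(t)|+\tau|\dot g(t)|\le C\tau^{k+1} \tag{6}$$

*whenever $s(t)\in K$, $0<\tau\le c$, and*

$$|\dot s(t)|\ge C(\tau^k+\epsilon/\tau). \tag{7}$$

At speeds of order one, we may take $\tau\asymp\epsilon$. A virtual sensor then differs from a real one by only $O((\log T/T)^{k+1})$.

*Proof.* Choose compact sets $K\subset K_1\subset K_2\subset\Omega$, each in the interior of the next. We repeatedly use a consequence of Taylor's theorem and Lagrange interpolation. If an interval $I$ of length $r$ contains $j+1$ points, mutually at least $cr$ apart, at which $|g|\le\alpha$, then

$$\sup_I\,(|g|+r|\dot g|)\le C\big(\alpha+r^{j+1}\sup_I|g^{(j+1)}|\big). \tag{8}$$

*Step 1: a pattern of crossings.* Fix $k+2$ lines, no two parallel, no three concurrent, and none horizontal or vertical. Translate them so that all their intersection points have both coordinates greater than $3$. Let $S=[-1,1]^2$. Every horizontal or vertical line through $S$ then meets the fixed lines at uniformly separated points in a bounded region.

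Apply Lemma 1(b) on $K_2$ to $k+4$ velocities: one along each fixed line, one horizontal, and one vertical. Call $t\in[1/2,T-1/2]$ a *grid time* if $\dot s(t)$ is within $2\delta$ of one of the last two velocities.

Let $p\in K_1$ and $\epsilon/\delta\le r\le r_0$. Scale the fixed lines by $r$ and translate them by $p$. The lemma supplies $k+2$ *reference strands*, which are pieces of trajectory of duration $Cr$ that follow these lines. After space and time are rescaled by $1/r$, they are within $O(\delta+r_0)$ in $C^1$ of fixed parametrized segments. Likewise, the strand around any grid time with $s(t)\in p+rS$ is close to a horizontal or vertical segment.

Transverse crossings persist under small $C^1$ perturbations. We can therefore fix $\delta$ and $r_0$ so small that each of these strands crosses all the other reference strands, at times that are at least $cr$ apart.

*Step 2: local polynomials.* We construct polynomials $Q_j$ of degree at most $j$, for $j=0,\dots,k$. They have bounded coefficients and satisfy

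$$|u-Q_j\circ s|\le Cr^{j+1}\quad\text{on all reference strands}. \tag{9}$$

Start with $Q_{-1}=0$. Given $Q_{j-1}$, the function $u_j=u-Q_{j-1}\circ s$ takes equal values at coincident times. It is $O(r^j)$ on the reference strands.

Let $R$ be the polynomial of degree at most $j$ that interpolates $u_j$ at the $\binom{j+2}{2}$ crossings of the first $j+2$ strands. For exact lines this problem is uniquely solvable: the product of the equations of the $j$ lines that miss one crossing vanishes at all the others [12]. It remains uniformly well conditioned for small $\delta$ and $r_0$. Hence $|\partial^aR(p)|\le Cr^{j-|a|}\le C$ for $|a|\le j$.

Put $Q_j=Q_{j-1}+R$. By (R1), $\|u-Q_j\circ s\|_{k+1}\le C$. This function has $j+1$ separated zeros on each of the first $j+2$ strands, so (8) gives (9) on those strands. Each remaining reference strand crosses them at $j+1$ or more separated times. Values agree at crossings, so (8) gives (9) on it as well.

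The last argument also applies to the strands around grid times. Thus $Q_{p,r}=Q_k$ satisfies

$$|u(t)-Q_{p,r}[s(t)]|\le Cr^{k+1}\quad\text{at all grid times with }s(t)\in p+rS. \tag{10}$$

*Step 3: gluing.* Suppose that $r\le r'\le\min(2r,r_0)$ and $|p-p'|\le r/2$. Every point of $p+(r/2)S$ is within $\delta r$ of a position occupied at a grid time. For small $\delta$, a polynomial of degree at most $k$ is controlled on this square by its values at such positions inside the square. Therefore, (10) gives

$$|\partial^a(Q_{p,r}-Q_{p',r'})(p)|\le Cr^{k+1-|a|},\qquad |a|\le k. \tag{11}$$

Put $r_1=\epsilon/\delta$ and $Q_p=Q_{p,r_1}$. Summing (11) over dyadic scales bounds $|\partial^a(Q_p-Q_{p,r})(p)|$ by $Cr^{k+1-|a|}$.

Take a maximal $r_1/2$-separated subset of $K_1$. For two of its points, use the preceding bounds with $r=2|p-p'|$ to obtain

$$|\partial^a(Q_p-Q_{p'})(p)|\le C|p-p'|^{k+1-|a|}. \tag{12}$$

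If $2|p-p'|>r_0$, this follows instead from the bound on the coefficients.

Whitney's extension theorem [15, Ch. VI] states that bounded polynomial jets satisfying (12) are the Taylor polynomials of a single function $F$ with $\|F\|_{k+1}\le C$. By (10), $g=u-F\circ s$ is $O(\epsilon^{k+1})$ at all grid times with $s(t)\in K_1$.

*Step 4: other times.* Let $t$ and $\tau$ satisfy the hypotheses. Take an interval $I\subset[0,T]$ of length $\tau$ containing $t$, and cut it into $2k+1$ equal pieces. Let $I'$ be one of them, and let $q\in s(I')$. Applying (8) to $s-q$, with nodes in $I'$, gives

$$\tau|\dot s(t)|\le C\big(\operatorname{diam}s(I')+\tau^{k+1}\big).$$

If the constant in (7) is large, it follows that $\operatorname{diam}s(I')\ge50\epsilon$.

There are nearly horizontal strands passing within $\epsilon$ of $q\pm(0,4\epsilon)$, and nearly vertical strands passing within $\epsilon$ of $q\pm(4\epsilon,0)$. They enclose $q$ in a loop of diameter less than $20\epsilon$. This loop lies in $K_1$ and is traced at grid times. The arc $s(I')$ must meet it.

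Hence every piece contains a time at which $g=O(\epsilon^{k+1})$. Conditions (7) and (R1) give $\epsilon\le C\tau$. Applying (8), with nodes in alternate pieces, proves (6). ∎

We can now define the estimator of the weights. Put

$$h=(\log T/T)^{1/(2k+1)},\qquad d(t,t')=\max_{u\in\mathcal U}|u(t)-u(t')|.$$

The second formula imitates Connes's description of distance by test functions [16]. Fix a smooth kernel $\kappa$, supported in the unit disc, with integral one and vanishing moments of orders $1,\dots,k-1$. For each time $t$, do the following.

1. Choose a pair $z\in\mathcal U^2$ that maximizes $\det\int_{d(t,t')\le h}\dot z(t')\dot z(t')^{\top}dt'$.
2. For $|a|\le4$, compute
$$\hat m_a=\frac1{Th^2}\int_{d(t,t')\le h\log T}\dot z(t')^a\,\kappa\Big(\frac{z(t')-z(t)}h\Big)dt'. \tag{13}$$
3. Solve (2) with these moments to obtain $\hat M$, and set $\hat w(t)=\hat M\dot z(t)$. If there is no solution, set $\hat w(t)=0$.

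Ties are broken by a fixed measurable rule. Apart from $T$ and $k$, the only input is $\mathcal C$.

Call $t$ *fast* if $|\dot s(t)|\ge h^k\log T$, and *slow* otherwise. At slow times in $K$, the true weights are themselves $O(h^k\log T)$. Define

$$\operatorname{err}(\hat w)=\sup\{\Delta(\hat w(t),w(t)):\ t\text{ fast},\ s(t)\in K\}.$$

**Theorem 2.** *Let $s$ be a regular planar signal satisfying (G). For large $T$, with probability at least $1-1/T$,*

$$\operatorname{err}(\hat w)\le C(\log T/T)^{k/(2k+1)}$$

*for all one-to-one sensor functions simultaneously. Without (G), the same bound holds for the error in $|w|$.*

*Proof.* Since $\log T=Th^{2k+1}$ and $k\ge2$, the right side of (4) is $O(Th^{k+2})$ when $r=O(h)$. We may use (4) for polynomially many functions at once.

Apply it first to the slow times spent in discs of radius $2Bh\log T$, centered on a fine net. For their indicators, $\mathbb Eg\le Ch^{2k+2}\log^4T$. Consequently,

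$$\text{the slow times in any disc of radius }Bh\log T\text{ have total duration }O(Th^{k+2}). \tag{14}$$

Next, apply Theorem 1 on a compact neighborhood of $K$, with $\tau=h$. Every fast time satisfies (7). Fix a fast time $t$ with $p=s(t)\in K$. Then

$$|s(t')-p|\le B\,d(t,t'),\qquad d(t,t')\le C\big(|s(t')-p|+h^{k+1}\big). \tag{15}$$

The first inequality holds for all $t'$, because $e\cdot s/B\in\mathcal U$. The second holds for fast $t'$ with $s(t')$ in that neighborhood, by (6).

Let $F:\mathbb R^2\to\mathbb R^2$ be the map that Theorem 1 associates with the chosen pair $z$, and let $F'$ be its Jacobian matrix. Put

$$W=\int_{d(t,t')\le h}\dot s\dot s^{\top}dt'.$$

By (15), (4) and (R4), the domain of integration has measure $O(Th^2)$, and $W\ge cTh^2I$. By (6) and (14), the matrix in step 1 equals

$$F'(p)WF'(p)^{\top}+o(Th^2).$$

The competing pair $s/B$ gives the determinant $B^{-4}\det W$. Therefore, $|\det F'(p)|\ge1/(2B^2)$.

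Let $\Phi$ be the Taylor polynomial of $F$ at $p$ of degree $k$. It is a diffeomorphism on a disc of fixed radius about $p$, with uniform bounds on its inverse. For $|q-p|\le Ch$, define

$$g_{p,\Phi,a}(q,v)=(\Phi'(q)v)^a\,\kappa\Big(\frac{\Phi(q)-\Phi(p)}h\Big),$$

and let this function be zero elsewhere. Here $C$ is so large that the kernel vanishes near the edge of the disc.

A fast time $t'$ contributes to (13) only if $|s(t')-p|\le Ch$. By (15), all such fast times belong to the domain of integration. At these times,

$$z=\Phi(s)+O(h^{k+1}),\qquad \dot z=\Phi'(s)\dot s+O(h^k).$$

Slow times are controlled by (14) and (15). Thus

$$\hat m_a=\frac1{Th^2}\int_0^Tg_{p,\Phi,a}(s,\dot s)\,dt'+O(h^k).$$

The pair $(p,\Phi)$ depends on the data. However, it ranges over a fixed compact finite-dimensional set, on which $g_{p,\Phi,a}$ has Lipschitz constant $O(1/h)$. Applying (4) on a $T^{-2}$-net of that set shows that

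$$\hat m_a=\frac1{h^2}\int\kappa\Big(\frac{y-\Phi(p)}h\Big)m_a^\Phi(y)\,dy+O(h^k)=m_a^\Phi(\Phi(p))+O(h^k).$$

Here the $m_a^\Phi$ are the moment functions in the coordinate system $\Phi$. The last equality uses (R4) and the vanishing moments of $\kappa$.

By (R4), the position density and the velocity covariance are bounded below. Whitening is therefore a Lipschitz operation on these moments, which proves the assertion about $|w|$. Under (G), the eigenvectors in (2) are also Lipschitz, up to order and sign. The exact solution of (2) in the coordinate system $\Phi$ is $M(p)\Phi'(p)^{-1}$. Hence

$$\hat M=PM(p)\Phi'(p)^{-1}+O(h^k).$$

Multiplying by $\dot z(t)=\Phi'(p)\dot s(t)+O(h^k)$ completes the proof. ∎

Finally, suppose that $s_1$ and $s_2$ are independent processes. Then $\Sigma$ is diagonal, and $\Sigma_{ii}$ depends only on $p_i$. Define increasing functions

$$\sigma_i(p_i)=\int^{p_i}\Sigma_{ii}^{-1/2},$$

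and put $\sigma=(\sigma_1,\sigma_2)$. As shown in [1], $M=\sigma'$ solves (2). Thus $w$ is the velocity of $\sigma[s(t)]$, which is the pair of sources after a monotone rescaling of each.

To integrate the estimated weights without accumulating errors, we fit virtual sensors to them. Given constants $\theta,L>0$, let $\mathcal T_\theta$ be the set of times $t$ for which $\{t':d(t,t')\le h\}$ has measure at least $\theta Th^2$. Let $\hat z$ minimize

$$\frac1T\int_{\mathcal T_\theta}\min\{1,\Delta(\dot z,\hat w)\}\,dt\qquad\text{over }z\in(L\,\mathcal U)^2. \tag{16}$$

This estimator also depends on the recording only through $\mathcal C$.

**Theorem 3.** *Let $s_1,s_2$ be independent, and assume (R1)–(R3). Suppose that $m_0$ is continuous and is positive exactly on an open rectangle $G$. Suppose that (R4) holds near each point of $G$, with a constant depending on the point, and that $D$ has distinct eigenvalues almost everywhere in $G$.*

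*Let $K\subset G$ be a closed rectangle. Choose $\theta$ small enough and then $L$ large enough, depending on $K$ and the law of $s$, but not on $f$ or $T$. Then, as $T\to\infty$,*

$$\min_{P,\ b\in\mathbb R^2}\ \ \sup_{t\text{ fast},\ s(t)\in K}\big|\hat z(t)-P\sigma[s(t)]-b\big|\longrightarrow0\quad\text{in probability}.$$

*Proof.* All assertions below hold with probability tending to one. By (4) and the first inequality in (15), uniformly in $t$,

$$\big|\{t':d(t,t')\le h\}\big|\le Th^2\big(Cm_0[s(t)]+o(1)\big).$$

So $s(\mathcal T_\theta)$ lies in a fixed compact subset of $G$. By the second inequality in (15), $\mathcal T_\theta$ contains every fast time with $s(t)\in K$, provided that $\theta$ is small.

Multiply $\sigma$ by a smooth cutoff supported in $G$ and equal to one near that compact subset. For large $L$, composition with $s$ gives a competitor in (16) whose velocity equals $w$ on $\mathcal T_\theta$.

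Apply Theorem 2 on compact sets that exhaust the open set where $D$ is nondegenerate. It shows that the time average of $\min\{1,\Delta(\hat w,w)\}$ tends to zero in probability. Hence the minimum in (16) tends to zero. By the triangle inequality, the value of (16) at $\hat z$ still tends to zero when $\hat w$ is replaced by $w$.

Theorem 1 represents $\hat z$ and its velocity at fast times in $K$, up to $o(1)$, by a map $F_T$ in a fixed compact subset of $C^1(K)$. The ergodic theorem holds uniformly over this compact family, and the fraction of slow times tends to zero. Therefore, $J(F_T)\to0$ in probability, where

$$J(F)=\int_K\!\int\min\{1,\Delta(F'(p)v,\sigma'(p)v)\}\,\rho(p,v)\,dv\,dp .$$

Suppose that $J(F)=0$. For almost every $p\in K$, almost every small $v$ lies in the kernel of one of the eight matrices $F'(p)-P\sigma'(p)$. One of these matrices must therefore vanish. By continuity and the connectedness of $K$, the same $P$ works at every point, so $F=P\sigma+b$. Compactness and the continuity of $J$ now give the conclusion. ∎

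## III. Thought Experiments

This section establishes the limits of what any observer can do. Both examples are built from a signal that glides smoothly from one random straight path to the next.

Let $\{t_n\}$ be a stationary renewal process with gaps uniform on $[1,2]$. Independently, draw independent marks $(p_n,v_n)\in\mathbb R^{2N}$ from a smooth, compactly supported density $\varphi$ that is positive on $\{|p|\le10,\ |v|\le10\}$. Let $\chi$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. With $l_n(t)=p_n+(t-t_n)v_n$, put

$$s(t)=[1-\chi(t-t_n)]\,l_n(t)+\chi(t-t_n)\,l_{n+1}(t),\qquad t_n\le t\le t_{n+1}. \tag{17}$$

This signal is regular, with $\Omega$ the open unit ball, for the following reasons.

- Condition (R1) follows from the bounded support of $\varphi$.
- Condition (R2) holds because the renewal process satisfies Doeblin's condition and distant times involve different marks.
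- For (R3), condition on the $t_n$. For $0<t\le5$, the pair $(s(0),[s(t)-s(0)]/t)$ is a linear function of boundedly many marks. It has a uniformly bounded right inverse, since the marks $p_n=p+t_nv$ and $v_n=v$ produce the path $p+tv$. Its density is therefore bounded. The same argument applies to $(s,\dot s)$. For $t>5$, the two positions are conditionally independent.
- The lower bound in (R4) comes from the times with $t-t_n\le1/3$. For the smoothness of $m_a$, change variables from $(p_n,p_{n+1})$ to $(s,\ p_{n+1}-p_n)$. The Jacobian is one, and $\dot s$ does not depend on the first new variable. Derivatives of $m_a$ thus fall only on the two factors of $\varphi$.

The resulting constant $B$ depends on $\varphi$ only through its support, its lower bound on the stated set, and $\|\varphi\|_k$.

The first experiment gives the observer perfect sensors.

**Theorem 4.** *For $N=2$ and every $k\ge2$, there are $B,\Omega,K$ and $c>0$ with the following property. For large $T$ and every estimator $\tilde w$ computed from $s(t)$, $0\le t\le T$, some regular signal satisfying (G) has*

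$$\Pr\big\{\operatorname{err}(\tilde w)\ge c(\log T/T)^{k/(2k+1)}\big\}\ge1/2 .$$

*Proof.* Choose three smooth functions. Let $\psi$ be supported in $[-1,1]$, with $\psi(0)=1$ and $\int\psi=0$. Let $\zeta$ be supported in $[-4,4]$ and equal to one on $[-3,3]$. Let $\gamma$ be supported in $\{1/2\le|v|\le1\}$. Its moments of order at most four can be prescribed freely.

For $|q|\le1$ and a small constant $c_0$, define

$$\varphi_q(p,v)=\varphi(p,v)+c_0h^k\gamma(v)\,\psi\Big(\frac{\det(p-q,v)}h\Big)\,\zeta\big((p-q)\cdot v\big). \tag{18}$$

For small $h$, these are probability densities that define regular signals with a common constant $B$. The perturbation is supported on a set of volume $O(h)$.

We compute its effect on $m_a(p)$, conditionally on the renewal times. The effect is always $O(h^k)$, by the change of variables above. When $0<\chi<1$, the position is also smoothed by the other mark, so the effect is $O(h^{k+1}/\min(\chi,1-\chi)^2)$. By dominated convergence, these phases contribute $o(h^k)$, uniformly in $p$.

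When $\chi\in\{0,1\}$, the density of $(s,\dot s)$ is $\varphi_q(p-\alpha v,v)$ for some $|\alpha|\le2$. Let $\pi_0>0$ be the probability of these phases. The total change in $m_a(p)$ is then

$$\begin{cases}c_0h^k\big(\pi_0\int v^a\gamma\,dv+o(1)\big)&\text{if }|p-q|=o(h),\\[2pt] o(h^k)&\text{if }|p-q|\ge\sqrt h/2.\end{cases} \tag{19}$$

The second case holds because $\psi$ confines $v$ to a set of measure $O(\sqrt h)$.

We first arrange (G). If $D(0)$ is a multiple of the identity, apply (18) once, with $q=0$ and with $h$ temporarily a small constant. Let $\int v_1^4\gamma$ be the only nonzero moment of $\gamma$ of order at most four. To leading order, this adds a nonzero matrix of rank one to the contracted fourth moment in (2), which separates its eigenvalues. Rename the resulting density $\varphi$, and let $K$ be a small closed disc about $0$. Enlarge $B$ so that (G) holds with room to spare.

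Now restore $h=(\log T/T)^{1/(2k+1)}$, and choose $\gamma$ with

$$\int\gamma=0,\qquad\int v\gamma=0,\qquad\int vv^{\top}\gamma=I .$$

Pick $n\asymp1/h$ points $q_j$, mutually at least $\sqrt h$ apart, in the concentric disc of half the radius. Hypothesis $j$ is that the marks have density $\varphi_{q_j}$.

Under every hypothesis, Lemma 1(b) shows that, with probability tending to one, the trajectory passes within $o(h)$ of each $q_i$ at a speed of at least $1/(4B)$. At such a visit, compare the true $|w|$ with the value computed from the known density $\varphi$. By (19), under hypothesis $j$ they differ by at least $c'h^k$ if $i=j$, and by $o(h^k)$ otherwise. An estimate with error below $c'h^k/3$ therefore identifies $j$.

However, the recording involves at most $T+3$ marks. Its relative entropy with respect to the unperturbed law is at most

$$(T+3)\int(\varphi_q-\varphi)^2/\varphi\le Cc_0^2Th^{2k+1}=Cc_0^2\log T .$$

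By Fano's inequality [17], the average probability of identifying $j$ is at most $(Cc_0^2\log T+\log2)/\log n$. This is below $1/4$ when $c_0$ is small and $T$ is large. ∎

The second experiment takes place in three or more dimensions, where the trajectory no longer crosses itself. Define the *straightened signal*

$$\bar s(t)=\Big(\int_0^t|\dot s|\,dt',\ 0,\dots,0\Big),$$

which retains only the speed of $s$.

**Theorem 5.** *Let $N\ge3$, $T>0$, and let $r\ge2$ be an integer. In (a) and (b), let $s$ be stationary, satisfy (R1) and (R3), and have $C^\infty$ trajectories.*

*(a) Every estimator that is invariant under diffeomorphisms of $\mathbb R^N$ almost surely returns the same output as it does for the path $(t,0,\dots,0)$.*

*(b) There are random $C^r$ one-to-one immersions $f_\lambda:\mathbb R^N\to\mathbb R^{2N+1}$, independent of $s$, such that the total variation distance between the laws of $(s,f_\lambda\circ s)$ and $(s,f_\lambda\circ\bar s)$ on $[0,T]$ tends to zero as $\lambda\to0$.*

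*(c) There are a regular signal and a constant $c>0$, both independent of $T$ and $r$, with the following property. For every estimator of $|w(T/2)|$, some fixed $C^r$ one-to-one immersion $f:\mathbb R^N\to\mathbb R^{2N+1}$ makes the error exceed $c$ with probability at least $c$.*

In (c), the estimator may know the law of the signal, and $f$ is chosen before the trajectory is drawn.

*Proof.* Consider a time grid of mesh $\delta$. A zero of $\dot s$ forces one of $O(\delta^{-1})$ events, each of probability $O(\delta^N)$. A self-intersection at a lag exceeding a fixed positive number forces one of $O(\delta^{-2})$ such events. Letting $\delta\to0$ shows that $s$ almost surely embeds $[0,T]$.

(a) The maps $t\mapsto[s(\mu t)-s(0)]/\mu$ form a smooth isotopy of embeddings. It runs from $t\dot s(0)$ at $\mu=0$ to $s-s(0)$ at $\mu=1$. Such an isotopy extends to the ambient space [18, Ch. 8]. After composing with an affine map, we obtain a diffeomorphism that carries $s(t)$ to $(t,0,\dots,0)$.

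(b) Fix an integer $m>r$, and let $R$ be the Matérn covariance function of smoothness $m-\frac12$. We use the following standard facts.

- The kernel $R(|p-q|)$ is positive definite in every dimension, with a positive spectral density. Its Gaussian field has $C^{m-1}$ realizations.
- For $y\ge0$, $R(y)$ is $e^{-y}$ times a polynomial. The first odd power in its Taylor series is $y^{2m-1}$.
- On a line, its spectral density is proportional to $(1+\xi^2)^{-m}$. Its reproducing kernel space there is the Sobolev space $H^m$, with an equivalent norm.

Let the components of $f_\lambda$ be independent centered Gaussian fields with covariance $R(|p-q|/\lambda)$. Bulinskaya's lemma [19, Ch. 6] states that a $C^1$ random field with locally bounded densities, and with more components than parameters, almost surely has no zeros. Apply it to $f_\lambda(p)-f_\lambda(q)$ for $p\ne q$, and to $f_\lambda'(p)e$ for $|e|=1$. It shows that $f_\lambda$ is almost surely a one-to-one immersion.

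Condition on $s$, and let $\Gamma:[0,\ell]\to\mathbb R^N$ be its parametrization by arc length. Since $\Gamma$ is a smooth embedding of unit speed,

$$|\Gamma(a)-\Gamma(b)|=|a-b|\,\big[1+(a-b)^2H(a,b)\big],$$

where $H$ is smooth and the bracket is bounded away from zero.

Measure arc length in units of $\lambda$, so that $a,b\in[0,\ell/\lambda]$. Put

$$y=a-b,\qquad\eta=\lambda^2y^2H(\lambda a,\lambda b),\qquad Z(y)=|y|^3R'(|y|).$$

For each component, the covariances of the two recordings differ by

$$\Xi(a,b)=R(|y|(1+\eta))-R(|y|)=\lambda^2H(\lambda a,\lambda b)\int_0^1\frac{Z(y(1+\mu\eta))}{(1+\mu\eta)^3}\,d\mu .$$

The function $Z$ is $C^{2m}$, with exponentially decaying derivatives. The function $\eta$ is a fixed smooth function of $(\lambda a,\lambda b)$, and $1+\mu\eta$ is bounded below. Therefore, all derivatives of $\Xi$ of order at most $2m$ are bounded by $C\lambda^2e^{-c|a-b|}$, with constants that depend on $\Gamma$ and $m$.

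Let $\mathcal H$ be the reproducing kernel space of $R(|a-b|)$ on $[0,\ell/\lambda]$. Its norm is at most a constant times the $H^m$ norm, uniformly over intervals of length at least one. Consequently,

$$\|\Xi\|^2_{\mathcal H\otimes\mathcal H}\le C\sum_{i,j\le m}\|\partial_a^i\partial_b^j\Xi\|_{L^2}^2\le C\lambda^3 . \tag{20}$$

At any finite set of distinct points, let $A_0$ and $A_1$ be the covariance matrices of one component of the straightened and the actual recording. The Frobenius norm of $A_0^{-1/2}(A_1-A_0)A_0^{-1/2}$ is the norm of an orthogonal projection of $\Xi$ in $\mathcal H\otimes\mathcal H$. By (20), the eigenvalues $\nu_i$ of this matrix satisfy $\sum\nu_i^2\le C\lambda^3$.

The relative entropy of the two Gaussian vectors is $\frac12\sum[\nu_i-\log(1+\nu_i)]$. It is therefore $O(\lambda^3)$, uniformly over the finite set. By Pinsker's inequality, the conditional laws of the whole continuous recordings are within $O(\lambda^{3/2})$ in total variation. Dominated convergence over $s$ proves (b).

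(c) Take the signal (17). By stretching one coordinate if necessary, arrange that $\Sigma(0)$ is not a multiple of the identity. Add the term

$$\sum_n\omega(t-t_n)\,\xi_n .$$

Here $\omega$ is smooth and supported in $(0,1/6)$, with $\omega(1/12)=0$ and $\dot\omega(1/12)=1$. The $\xi_n$ are independent of each other and of everything else, and are uniform in a small ball about the origin.

Given the $t_n$ and $\xi_n$, this is a bounded smooth shift that leaves the phases $t-t_n\in[1/6,1/3]$ untouched. The signal therefore remains regular. If the ball is small enough, $\Sigma(0)$ is still not a multiple of the identity.

Now reverse the component of each $\xi_n$ that is perpendicular to $v_n$. This operation preserves the law of the signal. It also preserves the speed at every time, because $|v_n+\dot\omega\xi_n|$ is unchanged.

On the other hand, suppose that $T/2-t_n=1/12$, $s(T/2)=0$, and $\xi_n\perp v_n$. The operation then changes $|w(T/2)|^2$ by

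$$-4\,v_n^{\top}\Sigma(0)^{-1}\xi_n ,$$

which is nonzero for suitable $v_n$ and $\xi_n$. By continuity, there is a $c>0$ such that $|w(T/2)|$ changes by more than $2c$ with probability at least $4c$. By stationarity, $c$ does not depend on $T$.

An estimator applied to $f_\lambda\circ\bar s$ gives the same answer before and after the operation. It therefore errs by more than $c$ with probability at least $2c$. By (b), for small $\lambda$, it errs by more than $c$ with probability at least $3c/2$ when applied to $f_\lambda\circ s$. Since $f_\lambda$ is independent of $s$, some fixed realization has the required property. ∎

## IV. Conclusion

This paper asked whether the recording needed to compute sensor-independent weights must grow with the nonlinearity of the sensors. For regular planar signals, recorded continuously and without noise, it need not. The trajectory's own crossings calibrate the sensors, and the weights can be estimated at the rate available to an observer with perfect instruments. In higher dimensions, the crossings disappear. For smooth regular signals, an array of $2N+1$ sensors can then conceal everything except the speed, to any desired accuracy.

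Several remarks delimit these results.

1. The planar theorems concern the *duration* of the recording. Locating the coincidences of a badly distorted signal may require a high sampling rate and high precision. Noise and discrete sampling are not treated here.
2. The estimators are defined by optimization over $\mathcal U$. We have not shown that they can be computed efficiently, and we have not tested them on recorded data.
3. In Theorem 2, the signed permutation may depend on time. In Theorem 3, one signed permutation serves for the whole recording, but only consistency is proved. The lower bound in Theorem 4 allows inseparable signals, so separable ones may admit a faster rate.
4. Theorem 5(c) uses $2N+1$ sensors, the number recommended in [1] to ensure invertibility. With exactly $N\ge3$ sensors, Theorem 5(a) excludes invariant estimators. Whether a non-invariant estimator can be uniformly consistent over all fixed diffeomorphisms of $\mathbb R^N$ is left open.
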